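# CONVERGENCE OF HALLEY'S METHOD WITHOUT SMALLNESS CONDITIONS FOR POWER AND EXPONENTIAL HAMMERSTEIN EQUATIONS WITH GREEN KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped Halley method, started at $f$, for the equations $u=f+\lambda K(u^p)$, $p\ge2$, and $u=f+\lambda K(e^u)$. We assume that $K$ is positive, compact and satisfies a maximum principle (relative to $f>0$ for powers), as Green operators do. We prove that the method converges for every real $\lambda$ for which a solution exists (a positive one, for powers). For $\lambda<0$ the iterates need not be monotone. Nevertheless, the error decreases at every step, and cubic convergence with an absolute constant sets in after a number of steps logarithmic in the size of the data. Examples show that neither the maximum principle nor the restriction $p\ge2$ can be dropped from the theorem.

**MSC 2020.** 65J15, 65R20, 47H30, 47H07.

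**Keywords.** Halley's method, Hammerstein equation, Green kernel, maximum principle, invariant region.

## 1. INTRODUCTION

We consider the approximation of a solution $u^\star$ of an equation

$$F(u)=0,\tag{1.1}$$

where $F$ is twice Fréchet differentiable on an open convex subset $D$ of a Banach space $X$. Halley's method is

$$u_{n+1}=u_n-\big[F'(u_n)-\tfrac12F''(u_n)F'(u_n)^{-1}F(u_n)\big]^{-1}F(u_n),\qquad n\ge0.\tag{1.2}$$

Argyros and Ren [1] showed that a convergence theorem of Xu and Ling [15] is false, and proved a replacement under the conditions

$(C_1)$ $\|F'(u_0)^{-1}F(u_0)\|\le\eta$ and $\|F'(u_0)^{-1}F''(u_0)\|\le\beta$;

$(C_2)$ $\|F'(u_0)^{-1}[F''(u)-F''(u_0)]\|\le L\|u-u_0\|$ on $D$,

with restrictions that imply $\beta\eta<2/3$. Their main application is the Hammerstein equation $u=f+\lambda K(u^{2+1/n})$, $\lambda\in\mathbb R$, with $u_0=f$, and in particular its version with a Green kernel. They obtain convergence for small $|\lambda|$. Other semi-local theorems, such as those in [3, 7, 12], also require the first Newton correction to be small. We ask for which $\lambda$ the method actually converges.

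Let $S$ be a compact metric space, possibly finite, and let $X=C(S)$ carry the max-norm. We treat

$$F(u)=u-f-\lambda K(u^p),\qquad D=\{u\in X:u>0\},\qquad 2\le p<\infty,\tag{1.3}$$

and, as the case $p=\infty$,

$$F(u)=u-f-\lambda K(e^u),\qquad D=X.\tag{1.4}$$

In both cases $f\in D$. Put $f_0=f$ for (1.3) and $f_0=1$ for (1.4). We use the following conditions.

$(H_1)$ $K:X\to X$ is linear, and $Ky\ge0$ whenever $y\ge0$.

$(H_2)$ If $y\in X$, $c\ge0$ is a constant and $Ky\le cf_0$ on $\{y>0\}$, then $Ky\le cf_0$ on $S$.

$(H_3)$ $K$ is compact.

Condition $(H_2)$ is the complete maximum principle of potential theory [9]. It holds for the Green kernel example of [1], and Section 4 gives further instances. Set

$$\Theta=p|\lambda|\,\|K(f^p)/f\|,\qquad r_n=p\,\|u_n/u^\star-1\|\qquad(p<\infty),$$

$$\Theta=|\lambda|\,\|K(e^f)\|,\qquad r_n=\|u_n-u^\star\|\qquad(p=\infty).$$

**Theorem 1.** *Let $2\le p\le\infty$ and $u_0=f$, and suppose $(H_1)$.*

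*(a) Let $\lambda<0$ and suppose $(H_2)$. Then (1.1) has a unique solution $u^\star\in D$. The sequence (1.2) is well defined, remains in $D$ and converges to $u^\star$. For all $n,k\ge0$,*

$$r_{n+1}\le\Big(1-\frac1{2+2\min\{p,r_n\}}\Big)r_n,\qquad r_{n+1}\le18r_n^3,\tag{1.5}$$

$$r_{N+k}\le2^{-3^k},\qquad\text{where }N=8+\lceil10\log(1+\Theta)\rceil.\tag{1.6}$$

*(b) Let $\lambda>0$, suppose $(H_3)$, and suppose that (1.1) has a solution in $D$. Then the sequence (1.2) is well defined, increases, and converges in $X$ to the least solution. The convergence is cubic if the equation is also solvable for some larger $\lambda$.*

Part (a) is the main result. For Newton's method, convergence without smallness conditions classically follows from convexity, which makes the iterates monotone [11, Section 13.3], [13]. Part (b) adapts that argument. The global results for scalar Halley-type methods in [2, 8, 10] also rely on monotone iterates. In case (a), neither monotonicity nor Kantorovich's condition is available in general.

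**Example 2.** Let $F(u)=u-1+ku^p$ on $(0,\infty)$, with $k>0$, $p>2$ and $u_0=1$. As $k\to\infty$, the best constants in $(C_1)$ satisfy $\beta\eta\to1-1/p>1/2$. As $k\to0$, the Halley correction is $k+O(k^2)$ and differs from the Newton correction by $O(k^3)$. Taylor's formula then gives

$$F(u_1)=-\tfrac16p(p-1)(p-2)k^4+O(k^5).$$

Hence $u_1<u^\star<u_0$ for small $k$. The starting point also matters: for $p=3$, $k=10^{-5}$ and $u_0=100$, one finds $u_1<0$. $\square$

We replace monotonicity by a region of $X$ that is invariant under (1.2). It is constructed in Section 2. Theorem 1 is proved in Section 3, and Section 4 contains applications and counterexamples.

## 2. AN INVARIANT REGION FOR HALLEY'S METHOD

Put $\varepsilon=1/p\in[0,\frac12]$, $\gamma=1-\varepsilon$ and $g(x)=(1+\varepsilon x)^p$, with $g(x)=e^x$ for $p=\infty$. Where $1+\varepsilon x>0$,

$$g'=\frac g{1+\varepsilon x}=g^\gamma,\qquad g''=\frac{\gamma g}{(1+\varepsilon x)^2},\qquad g'''\ge0.$$

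For (1.3), substitute $u=f(1+\varepsilon x)$ and let $Ty=p|\lambda|K(f^py)/f$. For (1.4), substitute $u=f+x$ and let $Ty=|\lambda|K(e^fy)$. Then $T$ is positive and $\|T\|=\Theta$. Halley's method is affine invariant, so it suffices to study it from $x_0=0$ for

$$x+Tg(x)=0\quad(\lambda<0),\qquad x-Tg(x)=0\quad(\lambda>0).\tag{2.1}$$

In this section $\lambda<0$. Condition $(H_2)$ becomes

$$c\ge0,\quad Ty\le c\text{ on }\{y>0\}\quad\Longrightarrow\quad Ty\le c\text{ on }S.\tag{2.2}$$

We identify a function with the operator of multiplication by it. The next lemma collects standard facts (cf. [9]). Its part (ii) is a form of Kato's inequality [5].

**Lemma 3.** *Let $T$ be positive and satisfy (2.2). Let $0\le B\in X$ and $\tau>0$.*

*(i) $I+TB$ is invertible and $\|(I+TB)^{-1}\|\le2$. In particular, $A=(T+\tau I)^{-1}$ exists.*

*(ii) $A1\ge0$. If $x\le\tilde x$ and $x(s)=\tilde x(s)$, then $Ax(s)\ge A\tilde x(s)$.*

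*(iii) If $Ax\ge0$ on $\{x<0\}$, then $x\ge0$.*

*(iv) $T+\tau I$ satisfies (2.2), and $A+B$ has a positive inverse.*

*Proof.* (i) If $x+TBx=b$, then $T(-Bx)=x-b\le\|b\|$ on $\{-Bx>0\}$, hence everywhere. Applying this also to $-x$ gives $\|x\|\le2\|b\|$. The same bound holds for $tB$, $0\le t\le1$, so the method of continuity gives invertibility.

(ii) Write $A=(I-P)/\tau$ with $P=AT$. If $y\ge0$, then $T(Py-y)=-\tau Py$ is nonpositive on $\{Py>y\}$, hence everywhere. Thus $P$ is positive. Also $T(1-P1)=\tau P1\le\tau$ on $\{P1<1\}$, so $P1\le1$. Both claims follow.

(iii) At each point, $\min\{x,0\}$ touches $x$ or $0$ from below. By (ii), $A\min\{x,0\}\ge0$, and $A^{-1}$ is positive.

(iv) The first claim is (iii) applied to $c-A^{-1}y$. So $A+B=A(I+A^{-1}B)$ is invertible by (i), and its inverse is positive by (iii). $\square$

Fix $\tau>0$ and consider the regularized equation

$$Ax+g(x)=0.\tag{2.3}$$

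At a point $x$ with $h=1+\varepsilon x>0$, write $g=g(x)$ and $y=-Ax$. The Newton correction $hv$ and the Halley iterate $x_+=x-hd$ are determined by

$$\Big(A+\frac gh\Big)(hv)=g-y=\Big(A+\frac{\omega g}h\Big)(hd),\qquad\omega=1-\frac{\gamma v}2.\tag{2.4}$$

Define the constants

$$\theta=\frac{1-\varepsilon}{1+\varepsilon},\qquad\nu=\frac1\theta-1=\frac2{p-1},\qquad\kappa=0.22\,\theta^{1-p}.$$

For $p=\infty$, read $\theta^p=\theta^{p-1}=e^{-2}$. We call $x$ *admissible* if $h>0$ and there is $\phi\in X$, with $\phi=0$ when $p\le3$, such that

$$(1+\varepsilon)y\le2g,\qquad0\le\phi\le0.15,\qquad A(h\phi)+\gamma y\ge(1+\varepsilon)\kappa g\phi.\tag{2.5}$$

The point $x_0=0$ is admissible with $\phi=0$. For $p\le3$ the last condition says that $y\ge0$. For larger $p$, the function $\phi$ allows a controlled negative part of $y$.

**Lemma 4.** *If $x$ is admissible, then $-1\le v\le1.15$. Moreover, $x_+$ is well defined and admissible, and $1+\varepsilon x_+\ge h/3$.*

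The proof applies the maximum principle to the Newton correction, the Halley correction and $\phi$ together, in the spirit of invariant sets for weakly coupled systems [14].

*Proof.* **Step 1: identities and first bounds.** Put $w=1-v$, $W=\theta w$ and $\alpha=w+\phi$. For $\ell\in X$ let

$$\mathcal A\ell=\frac{A(h\ell)}{(1+\varepsilon)g}.$$

Parts (ii) and (iii) of Lemma 3 carry over to $\mathcal A$, apart from the claim about $A1$. From (2.4),

$$Ah=A1-\varepsilon y,\qquad A(hw)=A1+\gamma y-gw.$$

With (2.5), this gives $\mathcal A\alpha\ge\kappa\phi-\frac{1+\theta}2w$ and $A(h(2-w))\ge g(w-2)$. Lemma 3(iii) yields

$$-\phi\le w\le2.\tag{2.6}$$

Thus $-1\le v\le1.15$ and $\omega>0$, so $d$ is well defined. Also $d\ge v$, because $(A+\omega g/h)(hd-hv)=\gamma gv^2/2$.

Define

$$z=1-\tfrac{1+\varepsilon}2d,\qquad M=1+\nu z,\qquad q=1-\omega d=z(1+W)-W,\qquad\chi=2z+\phi.$$

For $p=\infty$, read $M^p=M^{p-1}=e^{2z}$. The quantities belonging to $x_+$ are

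$$h_+=\theta Mh,\qquad y_+=gq.$$

Using (2.4) again,

$$A(2hz)=2A1+\gamma y-(1+\varepsilon)gq,\qquad Ah_+=A1-\varepsilon gq.$$

Consequently, for constants $c_1\ge c_2\ge0$,

$$\mathcal A(c_1\chi-c_2\alpha)\ge(c_1-c_2)\kappa\phi+c_2\tfrac{1+\theta}2w-c_1q,\qquad\mathcal AM\ge-\tfrac\nu2q.\tag{2.7}$$

**Step 2: the upper bound for $y_+$.** Suppose that $h_+>0$; this is proved independently in Steps 3 and 4. Let $\zeta=v/(2-v)\in[-\frac13,\frac32]$. The definition and convexity of $g$ give

$$g(-d)g(\zeta)=g\big(q(1+\zeta)-1\big)\ge q(1+\zeta).$$

We claim that $(1+\varepsilon)g(\zeta)\le2(1+\zeta)$. By convexity it suffices to check the endpoints. At $-\frac13$, use $\frac32e^{-1/3}<\frac43$. At $\frac32$, the inequality $\log(1+b)\le b-b^2/(2+2b)$ for $b\ge0$ gives

$$\log\big((1+\varepsilon)g(\tfrac32)\big)\le\tfrac32+\tfrac5{14}\varepsilon-\tfrac13\varepsilon^2<1.6<\log5.$$

Since $g(x_+)=g(x)g(-d)$, we obtain $(1+\varepsilon)y_+\le2g(x_+)$.

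**Step 3: the case $p\le3$.** Here $\phi=0$, $w\ge0$ and $\frac13\le\theta\le\frac12$. By (2.7),

$$\mathcal A(2z-w)\ge\tfrac12W(3-w)-\tfrac12(1+W)(2z-w).$$

Lemma 3(iii) gives $z\ge w/2$. Hence $h_+\ge h/3$ and $q\ge\frac w2(1-2\theta+W)\ge0$. This proves the lemma for $p\le3$.

**Step 4: two sign conditions for $p>3$.** From now on $\varepsilon<\frac13$, $\theta>\frac12$ and $\nu<1$. Put

$$\rho=0.1+0.4\varepsilon,\qquad\psi=\rho\phi\in[0,0.035].$$

The function $\theta^{-p}=\exp(2\varepsilon^{-1}\operatorname{artanh}\varepsilon)$ is convex and increasing in $\varepsilon$, and equals $8$ at $\varepsilon=\frac13$. Therefore

$$e^2(1+\tfrac23\varepsilon^2)\le\theta^{-p}\le\min\{8,\,7.4+\nu\}.\tag{2.8}$$

Also $\theta^{1-p}=(1+\nu)^{2/\nu}\ge4$ and $\theta(1+4\varepsilon)\ge1$. It follows that

$$\kappa\ge\max\{0.88,\,1.625\theta\},\qquad\kappa\rho\ge0.1625,\qquad C:=\kappa\rho+0.1\theta-0.25\ge0.0015.\tag{2.9}$$

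For the last bound, note that $(1+\varepsilon)C\ge0.0125+0.1375\varepsilon-0.542\varepsilon^2+0.108\varepsilon^3$. This polynomial is concave on $[0,\frac13]$ and exceeds $0.002$ at both ends.

Define

$$\ell=\tfrac23\chi-\tfrac4{15}\alpha,\qquad m=\tfrac12\chi-0.4\gamma\alpha=z-0.4(1+\varepsilon)W+\psi.$$

We claim that

$$\ell\ge0,\qquad m+0.02M\ge0.\tag{2.10}$$

Where $\ell<0$, we have $5z<w-1.5\phi$, and (2.7) gives

$$\tfrac{15}2\mathcal A\ell\ge(4.875\theta+1.5)\phi+W(6-w+1.5\phi).$$

The right side is nonnegative for $W\ge0$. For $W<0$ it is at least $1.5(1-\theta)\phi$, by (2.6). Thus $\ell\ge0$. In particular,

$$z\ge0.2w-0.3\phi\ge-0.075,\qquad M\ge\max\{0.925,\,1-2\varepsilon\},\qquad h_+\ge h/3.$$

Since $w(0.3\phi-0.2w)\le0.1125\phi^2$, we also get

$$Wz\ge-0.017\phi\quad\text{where }W\ge0.\tag{2.11}$$

Where $m+0.02M<0$, we have $(1+0.02\nu)z<0.4(1+\varepsilon)W-\psi-0.02$. There (2.7) gives

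$$\mathcal A(m+0.02M)\ge\kappa\psi+\tfrac{1+W}2(\psi+0.02)+W\big[0.9+0.01\nu-0.2(1+\varepsilon)(1+W)\big].$$

The bracket is positive, so only $W<0$ needs checking. From $\chi\ge0.4\alpha$ we get $0.2(1-2\varepsilon)\alpha>0.02M$, so $\alpha>0.1$. Thus $\phi>0.1+|W|$ and $|W|<0.05$. The right side is then at least

$$0.21\phi+0.0095-0.72|W|\ge0.0305-0.51|W|>0.$$

Lemma 3(iii) completes the proof of (2.10).

**Step 5: the new auxiliary function.** For $0\le t\le1$ put

$$\sigma=0.02+0.02t+0.11t^2,\qquad a=0.02+0.22t,\qquad\Psi=0.04+0.22t-0.11t^2.$$

Then $d\sigma/dt=a$ and $(1-t)a+\sigma=\Psi$. Define continuous functions on $S$ by

$$\Lambda=\min\Big\{\ell,\ \min_{0\le t\le1}\big[(1-t)m+\sigma M\big]\Big\},\qquad\phi_+=\Lambda/M.$$

By (2.10) and the choice $t=1$, we have $0\le\phi_+\le0.15$. Since $h_+\phi_+=\theta h\Lambda$, the last condition in (2.5) for $x_+$ is

$$\mathcal A\Lambda+q\ge k\Lambda,\qquad k=0.22M^{p-1}.\tag{2.12}$$

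We shall use

$$k\le0.22e^{2z},\qquad k\le0.22(1-z/M)^{-2}\quad\text{if }z<M.\tag{2.13}$$

The second bound is Bernoulli's inequality, since $M=(1-\nu z/M)^{-1}$.

Fix a point of $S$. By Lemma 3(ii), we may replace $\Lambda$ in $\mathcal A\Lambda$ by a function that attains the minimum at this point.

Suppose first that $\ell$ attains it. Then $z/3\le\ell-m\le0.02M$, so $z\le0.06M$ and $z<0.064$. By (2.13), $k\le0.22/0.94^2<\frac14$. By (2.7),

$$\mathcal A\ell+q\ge\tfrac14\ell+(0.4\kappa-0.1)\phi+0.2(1-\theta)w+\tfrac13Wz\ge\tfrac14\ell,$$

because $\kappa\ge0.88$, $w\ge-\phi$ and $Wz\ge-0.064\phi$. This gives (2.12).

Otherwise the minimum is attained at some $t\in[0,1]$, which we fix. Then:

- if $t=0$, we have $m\le0.02M$ and $\Lambda\le0.04M$;
- if $t>0$, we have $\Lambda=M\Psi$ and $m\ge Ma$, with $m=Ma$ when $t<1$.

By (2.7), it remains to prove

$$H:=(1-t)(\kappa\psi+0.4W)+cq\ge k\Lambda,\qquad c=\tfrac12(1+t-\nu\sigma).\tag{2.14}$$

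Note that $0.49+0.435t\le c\le(1+t)/2$.

**Step 6: proof of (2.14).** If $z\ge1$, then $-1\le v\le d\le0$. Thus $W>0$, $q\ge1$ and $M^p=\theta^{-p}g(-d)\le8e$. Hence $k\Lambda\le5\Psi\le c\le H$.

Assume henceforth that $z<1$. If $W<0$, put $z_0=z+|w|/2$, so that $z_0=m-\rho\alpha=\frac34\ell-0.3\alpha$. Substitution gives

$$H=(1-t)\kappa\rho\alpha+c(z_0+Wz)+|w|\Big[(1-t)C+\big(t-\tfrac{\nu\sigma}2\big)\big(\theta-\tfrac12\big)\Big].$$

The bracket is nonnegative by (2.9), since $t-\nu\sigma/2\ge-0.01\nu(1-t)$ and $\nu(\theta-\frac12)\le\frac18$. Therefore

$$H\ge(1-t)\kappa\rho\alpha+c(z_0+Wz)\quad\text{if }W<0.\tag{2.15}$$

*Case 1: $t=0$, $W<0$.* We have $z\le\frac34\ell$ and $|W|\le0.15$. So (2.15) gives $H\ge0.49\cdot0.85\cdot\frac34\ell\ge0.31\Lambda$. Also $z\le m\le0.02M$, so $k<\frac14$.

*Case 2: $t=0$, $W\ge0$.* Put $G=\kappa\psi+0.4W+q/2$. By (2.9) and (2.11),

$$G=\tfrac38\ell+(\kappa\rho-0.15)\phi+0.1(1-\theta)w+\tfrac12Wz\ge\tfrac38\ell.$$

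Since $q\le2G$, we have $H\ge0.98G$. If $z\le0.2$, then $k<0.33$, which suffices. If $z>0.2$, then $G\ge z/2>0.1$, whereas $k\Lambda\le0.0088M^p<0.071$.

*Case 3: $t=1$, $W<0$.* Here $q\ge z\ge m-\phi/2\ge0.147$. Hence

$$H\ge0.925z\ge0.033(1+7z)\ge0.033M^p=k\Lambda.$$

*Case 4: either $0<t<1$ and $W<0$, or $t>0$ and $z<0\le W$.* We first show that

$$H\ge cm(1-m/2)-0.035t.\tag{2.16}$$

If $W<0$, this follows from (2.15), because $Wz\ge-m^2/2$, $\rho\alpha\le0.035$ and $(1-t)\kappa-c\ge-t$. If $z<0\le W$, then $0.925a\le m<\psi$. Thus $t<0.1$, $z\ge-0.02$ and $q\ge m-\psi-0.62W$. This gives $H\ge cm$.

In both situations $z\le m=Ma$, so $0.925\le M\le\frac43$. By (2.16),

$$H/M\ge ca(1-\tfrac23a)-0.038t\ge0.0096+0.058t+0.078t^2.$$

By (2.13) and $a\le0.24$,

$$k\Psi\le0.22(1+3.1a)(0.04+0.22t)\le0.0094+0.0575t+0.034t^2.$$

Thus $H\ge k\Lambda$.

*Case 5: $t>0$, $W\ge0$, $0\le z<1$.* The third derivative of $z\mapsto M^p$ is nonnegative. Together with (2.8), this gives

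$$M^p\le1+(2+\nu)z+4.4z^2.$$

Put $Y=0.22\Psi$ and $\psi'=\max\{\psi-0.4\varepsilon W,0\}$. Then $\psi'\le0.035$, and $\psi'\le0.015$ if $W\ge0.15$. With $b=a-\psi'$, the inequality $m\ge Ma$ gives

$$z\ge b+0.4W+\nu az.$$

Define

$$\Phi(s)=\tfrac{1+t}2\big(s(1+W)-W\big)-Y(1+2s+4.4s^2)-0.015s.$$

Since $q\le z$ and $k\Lambda=YM^p$,

$$H-k\Lambda\ge(1-t)(0.88\psi'+0.4W)+\Phi(z)+\nu z\big(0.015-Y-\tfrac\sigma2\big).$$

For $s\le1$ we have $\Phi'(s)\ge0.485+0.5t-10.8Y\ge0.389$. Moreover,

$$Y+\sigma/2\le0.0188+0.0892t\le0.015+0.389a.$$

Consequently,

$$H-k\Lambda\ge\Pi:=(1-t)(0.88\psi'+0.4W)+\Phi(b+0.4W)=a_2W^2-a_1W+a_0,$$

where

$$\begin{aligned}
a_2&=0.2(1+t)-0.704Y\ \ge\ 0.193+0.165t,\\
a_1&=0.7t-0.094+0.8Y-b\big(\tfrac{1+t}2-3.52Y\big),\\
a_0&=0.88(1-t)\psi'+(0.485+0.5t)b-Y(1+2b+4.4b^2).
\end{aligned}$$

The coefficient $a_1$ increases with $\psi'$, with slope less than one. At $\psi'=0.015$ it is at most $-0.089+0.634t-0.092t^2\le0.46t$. Expanding $a_0$ gives the last column below.

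| $\psi'$ | upper bound for $a_1$ | lower bound for $a_0$ |
|---|---|---|
| $0$ | $0.46t$ | $0.0005+0.062t+0.11t^2$ |
| $0.015$ | $0.46t$ | $0.0067+0.043t+0.11t^2$ |
| $0.035$ | $0.46t+0.02$ | $0.014+0.017t+0.11t^2$ |

In the first two rows $a_0\ge0.049t+0.11t^2$. The arithmetic-geometric mean inequality gives

$$4a_2a_0\ge0.0378t+0.117t^2+0.0726t^3\ge0.22t^2\ge(0.46t)^2,$$

so $\Pi\ge0$ for all $W\ge0$. In the third row, for $W\le0.15$,

$$\Pi\ge0.011-0.052t+0.11t^2>0.$$

Since $\Pi$ is concave in $\psi'$, it is nonnegative throughout the required range. This proves (2.14) and the lemma. $\square$

## 3. CONVERGENCE ANALYSIS

We first locate the solution for $\lambda<0$. The lower bound below is of the type studied in [4].

**Lemma 5.** *Let $T$ be positive and satisfy (2.2). For each $\tau\ge0$, the equation $x+(T+\tau I)g(x)=0$ has a unique solution $x^\star_\tau$ with $1+\varepsilon x^\star_\tau>0$. It satisfies*

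$$(1+\Theta+\tau)^{-2}\le g(x^\star_\tau)\le1,\qquad\|x^\star_\tau-x^\star_0\|\le2\tau.\tag{3.1}$$

*Proof.* Suppose that $x_i+T_ig(x_i)=0$ for $i=1,2$, where each $T_i$ is positive and satisfies (2.2). Then $x_i\le0$, so $g(x_i)\le1$. If $B\ge0$ is the divided difference of $g$, then $(I+T_1B)(x_1-x_2)=(T_2-T_1)g(x_2)$. Lemma 3(i) gives

$$\|x_1-x_2\|\le2\|T_1-T_2\|.\tag{3.2}$$

This proves uniqueness.

Now let $\tau>0$, $0\le t\le1$ and $Ax+tg(x)=0$. The function $U=(1-g^{-\gamma})/\gamma$ is concave, with $U(0)=0$ and $U'=1/g$. Its tangent lines have nonnegative intercepts. Lemma 3(ii) therefore gives $AU(x)\ge(Ax)/g(x)\ge-1$. Thus $U(x)\ge-(\Theta+\tau)$, which yields the lower bound in (3.1).

The set of $t$ for which a solution exists contains $0$. It is open by the implicit function theorem, and closed by (3.2) and the lower bound. So it contains $1$. The same two estimates allow us to let $\tau\to0$. $\square$

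*Proof of Theorem 1(a).* We first treat (2.3) with $\tau>0$. By Lemma 4, all Halley iterates from $0$ exist and are admissible. Let $x$ be one of them, and let $x^\star=x^\star_\tau$. Put

$$h^\star=1+\varepsilon x^\star,\qquad g^\star=g(x^\star),\qquad E=\frac{x-x^\star}{h^\star},\qquad\xi=\frac{x-x^\star}h=\frac E{1+\varepsilon E}.$$

Then $g(x)=g^\star g(E)$. Let $r=\|E\|$, and let $r_+$ be the corresponding number for $x_+$. Put $\Sigma=(g(E)-1)/E$. Here and below, quotients are extended by continuity at $E=0$.

For $0\le b\in X$, let $\bar x=x-(A+g^\star b/h^\star)^{-1}(Ax+g(x))$. Then

$$(A+g^\star b/h^\star)(\bar x-x^\star)=g^\star(b-\Sigma)E,\qquad(A+g^\star b/h^\star)h^\star\ge g^\star(b-\varepsilon).\tag{3.3}$$

If $b>\varepsilon$, Lemma 3(iv) gives

$$\Big\|\frac{\bar x-x^\star}{h^\star}\Big\|\le\Big\|\frac{b-\Sigma}{b-\varepsilon}\,E\Big\|.\tag{3.4}$$

The Newton step corresponds to $b=g'(E)$. By convexity and (3.3), the Newton iterate lies above $x^\star$. Hence

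$$-1\le v\le\min\{\xi,1.15\}.\tag{3.5}$$

The Halley step corresponds to $b=\omega g'(E)$. We have $\Sigma-\varepsilon=(g'(E)-1)/\xi>0$ and $g'(E)g'(-\xi)=1$. Therefore

$$Q:=\frac{b-\varepsilon}{\Sigma-\varepsilon}=\varepsilon\xi+\Big(1-\frac v2\Big)J,\qquad J=\frac{\gamma\xi}{1-g'(-\xi)}.$$

We claim that

$$1+\tfrac12(1-2\varepsilon)\xi\le J\le1+\gamma\max\{\xi,0\}.\tag{3.6}$$

With $1-\varepsilon\xi=e^{-2s}$, the first inequality reduces to $\tanh((p-1)|s|)\le(p-1)\tanh|s|$. This holds for $p\ge2$, and $p=\infty$ follows by a limit. For the second, apply $g'(s)\ge1+\gamma s$ at $s=-\xi$ if $\xi<0$, and at $s=E\ge\xi$ if $\xi>0$.

If $\xi\le1.15$, then (3.5) and (3.6) give $Q\ge1-(1-2\varepsilon)\xi^2/4>\frac23$. For larger $\xi$, the lower bound obtained with $v=1.15$ is nondecreasing in $\xi$. Thus, everywhere on $S$,

$$\tfrac23\le Q\le\tfrac32(1+\bar\xi),\qquad\bar\xi=\frac r{1+\varepsilon r}\le\min\{p,r\}.$$

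In particular $b>\varepsilon$. The factor multiplying $E$ in (3.4) is $1-1/Q$, so

$$r_+\le\Big(1-\frac1{2+2\bar\xi}\Big)r.\tag{3.7}$$

Next suppose that $r\le\frac12$. On $[-\frac12,\frac12]$ we have $g'-\varepsilon\ge\frac14$ and $0\le g'',g'''\le1.65$. By (3.4), the scaled Newton error $\hat E=(x-hv-x^\star)/h^\star$ satisfies $\|\hat E\|\le3.3r^2$. For the Halley step,

$$b=g'(E)-\tfrac12g''(E)(E-\hat E).$$

Taylor's formula gives $|b-\Sigma|\le1.65(\frac12\|\hat E\|+\frac16r^2)\le3r^2$. Also $b-\varepsilon=Q(\Sigma-\varepsilon)\ge\frac16$. Hence

$$r_+\le18r^3.\tag{3.8}$$

For $r>\frac12$, (3.8) follows from (3.7).

We now let $\tau\to0$. Suppose that the $n$th iterate $x_n$ for (2.1) exists and is the limit of the regularized iterates. By Lemma 3(i), the Newton corrections converge as well. So $v\le1.15$ and $\omega>0$ at $x_n$, and $I+T\omega g'(x_n)$ is invertible. Thus $x_{n+1}$ exists and is again the limit of the regularized iterates. It lies in the domain, since $1+\varepsilon x_{n+1}\ge3^{-n-1}$.

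By induction and Lemma 5, (3.7) and (3.8) hold for $\tau=0$. There $r$ is the number $r_n$ of the theorem, and (1.5) follows.

Finally, (3.1) gives $\log g(r_0)\le2\log(1+\Theta)$. If $r_n\ge1$, then (3.7) gives $r_{n+1}\le r_n-(1+\varepsilon r_n)/5$. By concavity, $\log g(r_n)$ then decreases by at least $\frac15$. So $r_{N-8}<1$. Each further step reduces the error by a factor of at most $\frac34$, and therefore $\sqrt{18}\,r_N<\frac12$. Now (3.8) yields (1.6). $\square$

*Proof of Theorem 1(b).* We use the Krein–Rutman theorem [6] in the following form: if a compact positive operator on $C(S)$ has positive spectral radius, then this radius is an eigenvalue of its adjoint, with a nonzero positive eigenmeasure.

Let $\mathcal M$ be the set of nonzero positive measures $\mu$ such that $\mu(Ty)>0$ whenever $y\ge0$ and $\mu(y)>0$. Write $y\succ0$ if $y\ge0$ and $\mu(y)>0$ for all $\mu\in\mathcal M$. This relation is preserved by $T$, by squaring and by multiplication by strictly positive functions. We claim that

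$$B>0,\quad e\ge0,\quad y\succ0,\quad e\ge T(Be+y)\quad\Longrightarrow\quad TB\text{ has spectral radius}<1.\tag{3.9}$$

Otherwise, an eigenmeasure $\mu$ for the spectral radius belongs to $\mathcal M$. It gives $\mu(e)\ge\mu(e)+\mu(Ty)>\mu(e)$, a contradiction.

Let $\bar x\ge Tg(\bar x)$; any solution of (2.1) will do. We prove by induction that

$$e_n:=\bar x-x_n\succ0,\qquad R_n:=Tg(x_n)-x_n\ge0.$$

This holds for $n=0$, because $\bar x\ge T1$. Suppose it holds for $n$, and evaluate $g'$ and $g''$ at $x_n$. Since $g'''\ge0$,

$$e_n-R_n\ge T\big(g'e_n+\tfrac12g''e_n^2\big).\tag{3.10}$$

By (3.9), the Neumann series for $V=(I-Tg')^{-1}R_n$ converges. Moreover, $V\ge R_n$ and

$$\hat e:=e_n-V\ge T(\tfrac12g''e_n^2)\succ0.$$

Put $B=g'+\frac12g''V$. The right side of (3.10) equals $T(Be_n+\frac12g''e_n\hat e)$, and $e_n\hat e\ge\hat e^2\succ0$. By (3.9), the Halley step $\Delta=(I-TB)^{-1}R_n$ exists, and $\Delta\ge V$. For $x_{n+1}=x_n+\Delta$ we obtain

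$$e_{n+1}\ge T(\tfrac12g''e_n\hat e)\succ0,\qquad R_{n+1}\ge T\big(\tfrac12g''\Delta(\Delta-V)\big)\ge0.$$

This completes the induction.

The iterates increase and are bounded by $\bar x$. Since $x_{n+1}=T(g(x_n)+B\Delta)$ and $T$ is compact, they converge in norm. The limit $x^\star$ is a solution, because $0\le R_n\le x_{n+1}-x_n$. It is the least one, because $\bar x$ was arbitrary.

If $\bar x$ solves the equation for some $\lambda'>\lambda$, then

$$\bar x-x^\star\ge T\big(g'(x^\star)(\bar x-x^\star)+\lambda'/\lambda-1\big).$$

By (3.9), $F'(u^\star)$ is invertible. Halley's method converges cubically near a zero at which $F'$ is invertible and $F''$ is locally Lipschitz [1, Theorem 5]. The proof is complete. $\square$

**Remark 6.** Theorem 1 uses the form of (1.3) and (1.4) and the starting point $f$. It does not enlarge the convergence criterion for general operators satisfying $(C_1)$ and $(C_2)$. For the exponents $2+1/n$ considered in [1], only Steps 1–3 of Lemma 4 are needed.

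## 4. EXAMPLES

**Example 7.** Let $G(s,t)=\min\{s,t\}(1-\max\{s,t\})$ and consider

$$u(s)=1+\lambda\int_0^1G(s,t)u(t)^{5/2}\,dt,\qquad0\le s\le1.\tag{4.1}$$

The case $\lambda=0.8$ is treated in [1]. The general constants computed there are $\eta=|\lambda|/(8-2.5|\lambda|)$ and $\beta=3.75\eta$. With them, the requirement $\beta\eta<2/3$ already forces $|\lambda|<1.65$.

Conditions $(H_1)$ and $(H_3)$ are clear. For $(H_2)$, suppose that $Ky\le c$ on $\{y>0\}$. On each component of $\{Ky>c\}$, the function $Ky-c$ is convex and vanishes at the endpoints. So this set is empty.

By Theorem 1, Halley's method from $u_0=1$ converges for every $\lambda$ for which (4.1) has a positive solution. This includes all $\lambda<0$, where (1.6) holds with $\Theta=5|\lambda|/16$. $\square$

**Example 8.** Let $\Omega$ be a bounded smooth domain and let $0\le b\in C(\overline\Omega)$. Consider

$$-\Delta u=\lambda bu^p\quad(p\ge2)\qquad\text{or}\qquad-\Delta u=\lambda be^u,$$

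with continuous Dirichlet data, strictly positive in the first case. Let $f$ be the harmonic extension of the data, and let $Ky$ be the Green potential of $by$. Then $(H_1)$ and $(H_3)$ hold. The argument of Example 7, with subharmonic functions in place of convex ones, gives $(H_2)$. So Theorem 1 applies.

It also applies when $K$ is the inverse of a nonsingular M-matrix and $K^{-1}f_0\ge0$. Here $(H_2)$ follows as in Lemma 3(iii) and (iv). For such discretizations with $\lambda<0$, the bound (1.6) depends on the mesh only through $\Theta$. $\square$

**Example 9.** Condition $(H_2)$ cannot be omitted from part (a) for any $2<p<\infty$. Let $X=\mathbb R^2$, $f=(1,1)$, $\lambda=-1$ and

$$K=\begin{pmatrix}0&b\\0&k\end{pmatrix}.$$

The second component follows the iteration of Example 2, so $u_1(2)<u^\star(2)<1$ for small $k>0$. Both $u_1$ and $u^\star$ satisfy $1-u(1)=(b/k)(1-u(2))$. We can therefore choose $b>0$ such that $u_1(1)<0<u^\star(1)$. A positive solution exists, but the first iterate leaves $D$. $\square$

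**Example 10.** Part (b) fails for every $1<p<2$. Let $X=\mathbb R^2$, $f=(1,1)$, $\lambda=1$ and

$$K=\begin{pmatrix}a&b\\0&0\end{pmatrix},\qquad b=\frac{2(1-pa)^2}{p(p-1)a}-a,$$

with $a>0$ small. Conditions $(H_1)$ and $(H_3)$ hold. The equation reduces to $u=1+b+au^p$. Since $b$ has order $1/a$ and $p<2$, we have $1+a(2b)^p<b$. Hence there is a solution in $(1,2b)$.

However, the matrix to be inverted in the first step of (1.2) is triangular, and its first diagonal entry is

$$1-pa-\frac{p(p-1)a(a+b)}{2(1-pa)}=0.$$

So the first Halley iterate is undefined. $\square$
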